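\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\eq}[1]{Eq.~\eqref{#1}}
\newcommand{\Err}{\operatorname{Err}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}

\newtheorem{Def}{Definition}[section]
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Cor}[Def]{Corollary}
\newtheorem{Rema}{Remark}[section]

\title{How Fast Does 1/2-Tsallis-INF Identify the Best Arm?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best-of-both-worlds algorithm $1/2$-Tsallis-INF can be used for best-arm identification by recommending the arm with the smallest cumulative importance-weighted loss. For the learning rate $\alpha/\sqrt t$ with $\alpha<1$, Zhan, Han and Zhang showed that the failure probability $\Err_t$ decays polynomially, with an exponent between $2-\alpha^2\mu_*/4$ and $2$, where $\mu_*>0$ is the optimal mean loss. They left matching bounds open. We prove that $\Err_t=\Theta(t^{-\gamma})$ for every $\alpha>0$ and every number of arms, where $\gamma$ is the principal eigenvalue of an explicit one-dimensional jump operator. This exponent lies strictly between the two earlier ones, and it always exceeds $1$. If $\ell$ denotes the loss of the optimal arm, then $\gamma=2-\alpha^2\E[\ell^2]/8+O(\alpha^n)$ for every $n$ as $\alpha\to0$. For $\alpha<2$, $d$ arms and minimum gap $\Delta$, we also prove the finite-time bound $\Err_t\le C_\alpha\,(d/(\Delta^2t))^{2-\alpha^2\E[\ell^2]/4}$. This reduces the known time scale from $d^3(\log d)^2/\Delta^4$ to $d/\Delta^2$.
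\end{abstract}

\section{Introduction}

A bandit algorithm can be judged by the loss it accumulates or by the arm it finally recommends. The first criterion leads to regret minimization, and the second to best-arm identification (BAI). They are in conflict: logarithmic regret allows at best a polynomial decay of the probability of a wrong recommendation \cite{BMS,ZCT}. For an algorithm with logarithmic regret, the exponent of this decay is therefore the basic measure of identification performance.

We study this exponent for $1/2$-Tsallis-INF \cite{ZS}. This is a follow-the-regularized-leader (FTRL) algorithm whose regret is of optimal order in both stochastic and adversarial bandits. Let $\Err_t$ be the probability that the minimizer of its cumulative importance-weighted losses at round $t$ is not the optimal arm. Suppose there are $d$ arms, the minimum gap is $\Delta$, the optimal mean loss is $\mu_*>0$, and the learning rate is $\alpha/\sqrt t$ with $\alpha<1$. Zhan, Han and Zhang \cite[Theorems 3.1 and 3.3]{ZHZ} proved that, for large $t$,
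\begin{equation}\label{old}
c\,t^{-2-\varepsilon}\le\Err_t\le C\left(\frac{d^3(\log d)^2}{\Delta^4\,t}\right)^{q}
\qquad\text{for all }\varepsilon>0\text{ and }0<q<2-\frac{\alpha^2\mu_*}{4}.
\end{equation}
The two exponents differ at every fixed learning rate, and \cite{ZHZ} ends by asking for a matching lower bound. We determine the true order of $\Err_t$. It turns out that both sides of \eq{old} have to be improved.

\subsection{Contributions}

Our main result is that $\Err_t=\Theta(t^{-\gamma})$ for all $\alpha>0$ and $d\ge2$, with no logarithmic or $t^{\varepsilon}$ loss. The exponent $\gamma\in(1,2)$ depends only on $\alpha$, the law of the optimal arm's loss $\ell$, and the second smallest mean. It is strictly larger than $2-\alpha^2\mu_*/4$, and it equals $2-\alpha^2\E[\ell^2]/8$ up to an error smaller than every power of $\alpha$. A second result is a finite-time bound in which $d/\Delta^2$ replaces $d^3(\log d)^2/\Delta^4$.

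The proofs follow the gap between the optimal arm's estimated loss and the Lagrange multiplier of the FTRL step. This multiplier has bounded increments and a nearly explicit conditional mean. As a result, all drift inequalities can be proved one round at a time, for any number of arms. The same eigenfunction then drives the upper and the lower bound.

\subsection{Related Works}

The closest work is \cite{ZHZ}. We take from it the Lyapunov approach to $\Err_t$, the quadratic profile used in our finite-time bound, and the forced trajectory that starts our lower bound. The same authors study last-iterate simple regret in \cite{ZHZlast}.

For two arms, Riou and Honda \cite{RH} show that the normalized gap between the loss estimates follows a piecewise-deterministic Markov process in logarithmic time, and they deduce the leading constant of the regret. Their Theorem~2(i) implies $\sum_t\Err_t<\infty$ for $d=2$ and every $\alpha>0$, but it does not identify the rate. Our operator is their generator with the roles of the two arms exchanged. Their process describes typical runs and is ergodic. Ours describes failing runs and is absorbed at zero.

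Describing survival probabilities through a principal eigenfunction and a second, faster decaying Lyapunov function is familiar from the theory of quasi-stationary distributions \cite{CV}. Related eigenvalue problems with one-sided jumps appear in \cite{BW}. Our existence proof is a Krein--Rutman argument of the kind used for operators with small essential spectrum \cite{Nus}. Polynomial tails caused by neglecting the optimal arm are studied for UCB-type algorithms in \cite{FG}. The proofs below do not invoke results from these works.

\paragraph{Organization}
Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:main} states the results. Section~\ref{sec:con} constructs the Lyapunov functions. Sections~\ref{sec:up} and~\ref{sec:low} outline the two bounds, and Section~\ref{sec:cr} concludes. Complete proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{The Problem Setting and Notation}

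There are $d\ge2$ arms. The loss vectors $\ell_1,\ell_2,\ldots\in[0,1]^d$ are i.i.d., with means $\mu_i$. In round $t$ the learner draws $I_t$ from a distribution $p_t$ determined by the past, independently of $\ell_t$, and observes $\ell_{t,I_t}$. We assume throughout that the optimal arm $i_*=\argmin_i\mu_i$ is unique. Put $\mu_*=\mu_{i_*}$ and $\Delta=\min_{i\ne i_*}\mu_i-\mu_*$. Suboptimal arms may have equal means. Define
\[
\hat\ell_{t,i}=\frac{\ell_{t,i}\1_{\{I_t=i\}}}{p_{t,i}},\qquad
\hat L_t=\sum_{s=1}^{t-1}\hat\ell_s,\qquad
i_t^*\in\argmin_i\hat L_{t,i},\qquad
\Err_t=\P(i_t^*\ne i_*),
\]
with any rule for breaking ties.

\medskip\noindent\textbf{Notation}\quad
We write $\mathscr F_t$ for the history of the first $t$ rounds and $\E_t=\E[\,\cdot\mid\mathscr F_t]$. The symbol $\ell$ without subscripts is a random variable distributed as $\ell_{1,i_*}$. Set
\[
a=\frac{\alpha^2}{4},\qquad b=\mu_*+\Delta,\qquad \theta=\frac{\alpha^2\E[\ell^2]}{4}\le\frac{\alpha^2\mu_*}{4},\qquad t_0=\frac{d}{\Delta^2}.
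\]
Constants $C_\alpha$ depend only on $\alpha$. Constants $C,c>0$ may also depend on the instance, but never on $t$. Both kinds may vary between occurrences. ``For large $t$'' means beyond a deterministic threshold of the second kind.

\subsection{FTRL Policy}

The $1/2$-Tsallis-INF algorithm with parameter $\alpha>0$ takes $p_t$ to be the minimizer of
\[
\frac{\alpha}{\sqrt t}\langle p,\hat L_t\rangle-4\sum_{i=1}^d\sqrt{p_i}
\]
over the probability simplex. By the first-order conditions, there is a unique $\lambda_t<\min_i\hat L_{t,i}$ such that
\begin{equation}\label{pti}
p_{t,i}=\frac{\sigma_t^2}{Z_{t,i}^2},\qquad\text{where } Z_{t,i}=\hat L_{t,i}-\lambda_t\text{ and }\sigma_t=\sqrt{t/a}.
\end{equation}
We will work with
\[
Z_t=Z_{t,i_*},\qquad X_t=\frac{Z_t}{t},\qquad \pi_t=p_{t,i_*}=\frac1{atX_t^2},\qquad \xi_t=\lambda_{t+1}-\lambda_t,\qquad b_t=\E_{t-1}[\xi_t].
\]
Thus $Z_{t+1,i}=Z_{t,i}+\hat\ell_{t,i}-\xi_t$. The minimizers of $\hat L_t$ are the maximizers of $p_t$, so
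\begin{equation}\label{sandwich}
\{\pi_t<1/d\}\subseteq\{i_t^*\ne i_*\}\subseteq\{\pi_t\le1/2\}.
\end{equation}

\section{Main Results}\label{sec:main}

We first define and estimate the exponent, and then state the bounds on $\Err_t$.

\subsection{The Exponent}

For $f\in C^1([0,\infty))$ and $x>0$, let
\begin{equation}\label{gen}
\cA f(x)=-(b+x)f'(x)+\frac{\E[f(x+a\ell x^2)-f(x)]}{ax^2}.
\end{equation}

\begin{Def}\label{def:eig}
A number $\gamma\in(0,2)$ is a \emph{principal eigenvalue} if there is a nondecreasing $h\in C^1([0,\infty))$, not identically zero, such that
\[
\cA h=-\gamma h,\qquad h(0)=0,\qquad h'(x)=O(x^\beta)\text{ as }x\to\infty\text{ for some }\beta<1.
\]
\end{Def}

\begin{Thm}\label{thm:gamma}
Let $\alpha>0$ and $\mu_*>0$. There is exactly one principal eigenvalue $\gamma$, and it has the following properties.
\begin{enumerate}[(1)]
\item $\max\{1,\,2-\theta\}<\gamma<2$.
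\item For every integer $k\ge1$, $\ \bigl|\gamma-(2-\theta/2)\bigr|\le\frac{\alpha^2}{2}\,(9\cdot2^k\theta)^k$.
\item If $\alpha\le1$, then $\gamma\ge2-\frac\theta2\bigl(1+\frac45\alpha^2\mu_*\bigr)$.
\end{enumerate}
\end{Thm}

The proof is in Appendix~\ref{app:eig}. Item (2) gives $\gamma=2-\alpha^2\E[\ell^2]/8+O(\alpha^n)$ as $\alpha\to0$, for every $n$ and uniformly over instances.

\subsection{Upper Bound}

\begin{Thm}\label{thm:upper}
Let $\alpha>0$ and $\mu_*>0$. There is $C>0$ such that $\Err_t\le Ct^{-\gamma}$ for all $t\ge1$.
\end{Thm}

Since $\gamma>2-\theta\ge2-\alpha^2\mu_*/4$, this improves the exponent of the upper bound in \eq{old} on every instance with $\mu_*>0$. For Bernoulli losses and small $\alpha$, the distance of the exponent from $2$ is asymptotically halved.

The constant in Theorem~\ref{thm:upper} is not explicit. With the exponent $2-\theta$ we can track the dependence on the instance.

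\begin{Thm}\label{thm:finite}
Let $0<\alpha<2$. For all $t\ge1$,
\[
\Err_t\le C_\alpha\left(\frac{d}{\Delta^2t}\right)^{2-\alpha^2\E[\ell^2]/4}.
\]
\end{Thm}

Together with $\Err_t\le1$, this implies the upper bound in \eq{old}. The scale $d/\Delta^2$ is the worst-case order of the number of samples that any method needs to find the best arm with constant confidence \cite{MT}. Both theorems are proved in Appendix~\ref{app:up}.

\subsection{Lower Bound}

\begin{Thm}\label{thm:lower}
Let $\alpha>0$ and $\mu_*>0$. There is $c>0$ such that $\Err_t\ge ct^{-\gamma}$ for large $t$.
\end{Thm}

The proof is in Appendix~\ref{app:low}. Theorems~\ref{thm:upper} and~\ref{thm:lower} together give $\Err_t=\Theta(t^{-\gamma})$. In particular, no fixed learning rate attains the exponent $2$. On the other hand $\gamma>1$, so almost surely the recommendation is wrong only finitely often, for every $\alpha$ and $d$.

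\begin{Rema}
The condition $\mu_*>0$ is needed in Theorem~\ref{thm:lower}. If $\mu_*=0$, then $\hat L_{t,i_*}=0$, so an error requires $\hat L_{t,j}=0$ for some $j\ne i_*$. Such an arm has had probability at least $1/d$ in every round, and $\P(\ell_{1,j}>0)\ge\Delta$. Hence $\Err_t\le d(1-\Delta/d)^{t-1}$.
\end{Rema}

\section{Construction of the Lyapunov Functions}\label{sec:con}

\subsection{A Toy Model}

This subsection is heuristic and is not used in the proofs. Suppose that a second-best arm leads by a wide margin. Then $\lambda_t$ grows at average speed $b$. The optimal arm is played with probability $1/(atX_t^2)$, and each play raises $X_t$ by about $a\ell X_t^2$. In the time variable $\log t$, this is the Markov process with generator $\cA$. When the process reaches $0$, the optimal arm takes the lead. So $\Err_t$ should behave like the probability of avoiding $0$ up to time $\log t$, which is of order $t^{-\gamma}$.

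The model also explains the value $2-\theta/2$. Write $h(x)=x^2k(u)$ with $u=\log(ax)$. For large $u$ a jump roughly doubles $u$, and the eigenvalue equation becomes
\[
k'(u)\approx\theta k(2u)-(2-\gamma)k(u).
\]
A quadratic profile has constant $k$ and gives $2-\gamma=\theta$. The eigenfunction instead has $k(0)\approx0=k(\infty)$. Integrating over $u>0$ then gives $2-\gamma\approx\theta/2$.

\subsection{Explicit Form of the Lyapunov Functions}

The first Lyapunov function is $h(X_t)$. The following properties are proved in Appendix~\ref{app:eig}.

\begin{Lem}\label{lem:h}
Let $\mu_*>0$, and let $(\gamma,h)$ be as in Definition~\ref{def:eig}. Then $h>0$ on $(0,\infty)$ and $h\in C^2([0,\infty))$. For every $n$, both $h(x)$ and $h'(x)$ are $O(x^n)$ as $x\to0$. There is $m_0\in(\max\{1,\gamma\},2)$ such that $|h^{(k)}(x)|\le C(1+x)^{m_0-k}$ for $k=0,1,2$.
\end{Lem}

Since $h$ vanishes at $0$, it does not dominate the indicator of an error. We therefore need a second function. For $m\in[1,2]$, let
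\begin{equation}\label{defV}
v(x)=\Bigl(1+\frac{4x}{\Delta}\Bigr)^m,\qquad
Y_t=6-10\pi_t+\frac1{\sqrt{d\pi_t}},\qquad
V_t=\min\bigl\{(Y_t^+/8)^8,\ v(X_t)\bigr\}.
\end{equation}
The first branch covers the range $\pi_t\gtrsim1/d$, where the toy model does not apply. The term $-10\pi_t$ compensates for the weak drift of $Z_t$ when the remaining probability is spread over many arms. If $\pi_t\le1/2$, then $Y_t\ge1$. Hence \eq{sandwich} gives
\begin{equation}\label{errV}
\Err_t\le8^8\,\E[V_t].
\end{equation}

\subsection{\texorpdfstring{Choice of $m$}{Choice of m}}

For continuous $g$ on $[0,\infty)$, define
\[
\cK g(x)=\int_0^1\P(\ell>u)\,g(x+aux^2)\dd u.
\]
Then $\cK1=\mu_*$ and $\cA f=\cK f'-(b+x)f'$. Beyond their mean, the jumps contribute to the drift of $v$ through
\[
J=\cK v'-\mu_*v'\ge0.
\]
For $m=2$ we have $J(x)=\theta(4x/\Delta)^2\le\theta v(x)$, which leads to Theorem~\ref{thm:finite}. For $m<2$ we have $J(x)=O(x^2)$ at $0$ and $J(x)=O(x^{2m-2})$ at infinity, so $J/v$ vanishes at both ends. In between, $h$ is continuous and positive. Hence, if $\gamma<m<2$, there is $C_1>0$ such that
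\begin{equation}\label{Jh}
J\le\frac{m-\gamma}{4}\,v+C_1h.
\end{equation}
We use this range of $m$ for Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\section{Proof Sketch of the Upper Bound}\label{sec:up}

The main estimate is the following drift lemma, proved in Appendix~\ref{app:drift}.

\begin{Lem}\label{lem:drift}
There is an integer $N$ with $t_0\le N\le C_\alpha t_0$ such that the following hold for all $m\in[1,2]$ and $t\ge N$.
\begin{enumerate}[(1)]
\item If $Y_t>16$, then $V_t=v(X_t)<(Y_t/8)^8$.
\item If $\pi_t\le1/(4d)$, then
$\displaystyle\E_{t-1}[v(X_{t+1})]\le\Bigl(1-\frac mt+\frac{C_\alpha t_0}{t^2}\Bigr)v(X_t)+\frac{J(X_t)}{t}$.
\item In every state,
$\displaystyle\E_{t-1}[V_{t+1}]\le\Bigl(1-\frac mt+\frac{J(X_t)}{t\,v(X_t)}+\frac{C_\alpha t_0}{t^2}\Bigr)V_t+\frac{C_\alpha t_0^3}{t^4}$.
\end{enumerate}
\end{Lem}

For $m=2$, iterating item (3) yields Theorem~\ref{thm:finite}. For $\gamma<m<2$, \eq{Jh} shows that $\E[V_t]$ contracts with an exponent larger than $\gamma$, up to a source term proportional to $\E[h(X_t)]$. In turn, $\E[h(X_t)]$ contracts with exponent $\gamma$, up to an error of order $t^{-3/2}\E[V_t]$. The combination $\E[h(X_t)]+t^{-1/4}\E[V_t]$ then satisfies a closed recursion with exponent $\gamma$ and summable errors.

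\section{Proof Sketch of the Lower Bound}\label{sec:low}

Up to small errors,
\[
\E_{t-1}[h(X_{t+1})]\approx\Bigl(1-\frac\gamma t\Bigr)h(X_t)-\frac{b_t-b}{t}\,h'(X_t).
\]
The last term is harmful when an arm worse than the second best is leading, because then $b_t>b$. To cancel it, fix an arm $j$ with $\mu_j=b$. The drift of $Z_{t,j}$ is exactly $b-b_t$. For suitable constants $\delta,K>0$, we set
\begin{equation}\label{defH}
\varphi=h+\delta v,\qquad G_t=\frac{KZ_{t,j}}{t}+t^{-1/4},\qquad H_t=h(X_t)-\varphi(X_t)G_t .
\end{equation}
We show that $\E[H_{t+1}^+]\ge(1-\gamma/t)\E[H_t^+]$ for large $t$, and that $H_T>0$ with positive probability at some large time $T$. Thus $\E[H_t^+]\ge ct^{-\gamma}$. The event $\{H_t>0\}$ forces an error. H\"older's inequality and the bound on $\E[V_t]$ show that this event has probability at least $ct^{-\gamma}$.

\section{Concluding Remarks}\label{sec:cr}

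We have determined the failure probability of $1/2$-Tsallis-INF up to constant factors, for every learning rate $\alpha/\sqrt t$ and every number of arms. We have also shown that polynomial decay sets in after order $d/\Delta^2$ rounds when $\alpha<2$. Two refinements remain open: whether $t^\gamma\Err_t$ converges, and whether Theorem~\ref{thm:finite} holds with the exponent $\gamma$.

\appendix
\section*{Appendix}

Appendices~\ref{app:facts} and~\ref{app:aux} contain the one-step estimates and do not depend on the others. In Appendices~\ref{app:sharp} and~\ref{app:low}, $(\gamma,h)$ is \emph{any} pair as in Definition~\ref{def:eig}. These proofs give $\Err_t=\Theta(t^{-\gamma})$ for each such pair, so they also prove the uniqueness claimed in Theorem~\ref{thm:gamma}.

\section{Proofs of the Upper Bounds}\label{app:up}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:sharp}

Take $m_0$ from Lemma~\ref{lem:h}, fix $m\in(m_0,2)$, and put $m'=(m+\gamma)/2>\gamma$. By Lemma~\ref{lem:drift}, \eq{Jh} and $V_t\le v(X_t)$, for large $t$ we have
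\begin{align}
\E_{t-1}[V_{t+1}]&\le(1-m'/t)V_t+C_1h(X_t)/t+Ct^{-4},\label{Vrec}\\
\E_{t-1}[v(X_{t+1})]&\le(1-m'/t)v(X_t)+C_1h(X_t)/t\qquad\text{on }\{\pi_t\le1/(4d)\}.\label{vrec}
\end{align}

Next consider $h$. By Lemma~\ref{lem:h}, $x^{-3}h'(x)$ is bounded, so $\pi_t^{3/2}h'(X_t)\le Ct^{-3/2}$. Corollary~\ref{cor:b}(2) then gives $(b-b_t)h'(X_t)\le Ct^{-1/2}v(X_t)$. Applying Lemma~\ref{lem:gen}(1) to $h$, we obtain, for large $t$,
\begin{equation}\label{hrec}
\E_{t-1}[h(X_{t+1})]\le(1-\gamma/t)h(X_t)+Ct^{-3/2}v(X_t).
\end{equation}
If $V_t\ne v(X_t)$, then $Y_t\le16$ by Lemma~\ref{lem:drift}(1), and so $1/\pi_t\le400d$. In that case $Z_t\le C\sqrt t$, and $Z_{t+1}\le Z_t+C$ by Lemma~\ref{lem:xi}. Lemma~\ref{lem:h} then gives $h(X_{t+1})\le Ct^{-4}$. Therefore, in every state,
\begin{equation}\label{hrec2}
\E_{t-1}[h(X_{t+1})]\le(1-\gamma/t)h(X_t)+Ct^{-3/2}V_t+Ct^{-4}.
\end{equation}

Let $u_t=\E[h(X_t)]+t^{-1/4}\E[V_t]$. Adding \eq{hrec2} to $t^{-1/4}$ times \eq{Vrec} gives
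\[
u_{t+1}\le\bigl(1-\gamma/t+Ct^{-5/4}\bigr)u_t+Ct^{-4}.
\]
By Lemma~\ref{lem:rec}, $u_t\le Ct^{-\gamma}$. Now \eq{Vrec} yields $\E[V_{t+1}]\le(1-m'/t)\E[V_t]+Ct^{-1-\gamma}$. Since $m'>\gamma$, a second application of Lemma~\ref{lem:rec} gives
\begin{equation}\label{Vbound}
\E[V_t]\le Ct^{-\gamma}.
\end{equation}
The theorem follows from \eq{errV}, after enlarging $C$ to cover small $t$.\qed

\subsection{Proof of Theorem \ref{thm:finite}}

Take $m=2$ and $q=2-\theta\in(1,2]$. Since $J\le\theta v$, Lemma~\ref{lem:drift}(3) gives
\[
\E[V_{t+1}]\le\Bigl(1-\frac qt+\frac{C_\alpha t_0}{t^2}\Bigr)\E[V_t]+\frac{C_\alpha t_0^3}{t^4},\qquad t\ge N.
\]
By Lemma~\ref{lem:second} and $N\ge t_0$, we have $\E[V_N]\le2+32\,\E[Z_N^2]/(\Delta N)^2\le C_\alpha$. Lemma~\ref{lem:rec} now gives, for $t\ge N$,
\[
t^q\,\E[V_t]\le C_\alpha\Bigl(N^q+t_0^3\sum_{s\ge N}s^{q-4}\Bigr)\le C_\alpha t_0^q.
\]
For these $t$ we conclude by \eq{errV}. For $t<N$ we use $\Err_t\le1\le(N/t)^q$.\qed

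\section{Proof of Theorem \ref{thm:lower}}\label{app:low}

Keep $m_0$, $m$, $v$ and $C_1$ from Appendix~\ref{app:sharp}. In \eq{defH}, take $\delta=1/(8C_1)$ and choose $K$ such that $h'\le K\varphi$. This is possible by Lemma~\ref{lem:h}. Note that $\varphi$ is nondecreasing and comparable to $(1+x)^m$. Write $\varphi_t=\varphi(X_t)$.

\paragraph{Step 1: the drift of $H_t$.}
Let $t$ be large and suppose that $H_t>0$. Then $h(X_t)>\delta t^{-1/4}$. Since $h(x)\le Cx$ on $[0,1]$, this gives $X_t\ge ct^{-1/4}$. Hence
\begin{equation}\label{smallpi}
\pi_t\le Ct^{-1/2}<\frac1{400d},\qquad b_t-b\ge-Ct^{-1/2},
\end{equation}
where the second bound comes from Corollary~\ref{cor:b}(2). By \eq{vrec}, \eq{hrec} and the choice of $\delta$,
\[
\E_{t-1}[\varphi_{t+1}]\le\Bigl(1-\frac{\gamma-1/8}{t}\Bigr)\varphi_t .
\]
For $t\ge4$, the definition of $G_t$ gives
\[
G_{t+1}\le\Bigl(1-\frac1{5t}\Bigr)G_t+\frac{K(\hat\ell_{t,j}-\xi_t)}{t+1}.
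\]
Moreover, $\xi_t$ is bounded by Lemma~\ref{lem:xi}, so Lemma~\ref{lem:gen}(2) gives
\[
\E_{t-1}\bigl[\varphi_{t+1}(\hat\ell_{t,j}-\xi_t)\bigr]\le(b-b_t)\varphi_t+C\varphi_t/t.
\]
Since $\frac15-\frac18>\frac1{20}$, the last three displays imply
\[
\E_{t-1}[\varphi_{t+1}G_{t+1}]\le\Bigl(1-\frac{\gamma+1/20}{t}\Bigr)\varphi_tG_t-\frac{b_t-b}{t}K\varphi_t+\frac{C\varphi_t}{t^2}.
\]
On the other hand, Lemma~\ref{lem:gen}(1) gives
\[
\E_{t-1}[h(X_{t+1})]\ge\Bigl(1-\frac\gamma t\Bigr)h(X_t)-\frac{b_t-b}{t}h'(X_t)-\frac{C\varphi_t}{t^2}.
\]
Subtract, and use \eq{smallpi}, $G_t\ge t^{-1/4}$ and $0\le K\varphi_t-h'(X_t)\le K\varphi_t$. We obtain
\begin{align*}
\E_{t-1}[H_{t+1}]-\Bigl(1-\frac\gamma t\Bigr)H_t
&\ge\frac{\varphi_tG_t}{20t}+\frac{b_t-b}{t}\bigl(K\varphi_t-h'(X_t)\bigr)-\frac{C\varphi_t}{t^2}\\
&\ge\varphi_t\Bigl(\frac{t^{-5/4}}{20}-Ct^{-3/2}\Bigr)\ge0 .
\end{align*}
The event $\{H_t>0\}$ belongs to $\mathscr F_{t-1}$. Hence there is a deterministic $T_0$ such that
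\begin{equation}\label{Hrec}
\E[H_{t+1}^+]\ge\E\bigl[H_{t+1}\1_{\{H_t>0\}}\bigr]\ge(1-\gamma/t)\,\E[H_t^+],\qquad t\ge T_0.
\end{equation}

\paragraph{Step 2: a starting point.}
Suppose that $X_t\in[1,2]$ and that arm $j$ minimizes $\hat L_t$. Then $p_{t,j}\ge1/d$, so $Z_{t,j}\le\sqrt d\,\sigma_t$ and $H_t\ge h(1)-C\varphi(2)t^{-1/4}$. After enlarging $T_0$, this is positive for all $t\ge T_0$. We reach such a state along a two-phase trajectory, adapted from \cite[Lemma B.1]{ZHZ}.

In rounds $1,\ldots,T_1-1$, let arm $i_*$ be played with losses at least $\mu_*/2$. During this phase $\lambda_t<0$, so $Z_t\ge\hat L_{t,i_*}$ and
\[
\hat L_{t+1,i_*}-\hat L_{t,i_*}\ge\frac{\mu_*}{2}\max\bigl\{1,\ a\hat L_{t,i_*}^2/t\bigr\}.
\]
The first entry of the maximum gives linear growth. The second then gives $\hat L_{t,i_*}\ge ct^2$ for $t\ge2$. So we can fix a deterministic $T_1\ge T_0$ for which $X_{T_1}>2$ on this trajectory.

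In rounds $T_1,\ldots,T_2-1$, let a fixed arm outside $\{i_*,j\}$ be played if $d\ge3$, and let arm $j$ be played if $d=2$. We always have $\lambda_t\ge\min_i\hat L_{t,i}-\sqrt d\,\sigma_t\ge-\sqrt d\,\sigma_t$. Hence $X_t\le(\hat L_{T_1,i_*}+\sqrt d\,\sigma_t)/t$ during this phase. Since $\hat L_{T_1,i_*}$ has a deterministic upper bound, $X_{T_2}\le2$ for some deterministic $T_2>T_1$.

Let $\tau$ be the first time in $(T_1,T_2]$ with $X_\tau\le2$. By Lemma~\ref{lem:xi}, $Z_\tau\ge2(\tau-1)-d^{1/3}\ge\tau$ if $T_0$ is large. Thus $X_\tau\in[1,2]$. Arm $j$ minimizes $\hat L_\tau$, because $\hat L_{\tau,j}=0$ if $d\ge3$, and $\pi_\tau\le1/(a\tau)<1/2$ if $d=2$. Therefore $H_\tau>0$.

All $p_{t,i}$ are positive and $\P(\ell\ge\mu_*/2)>0$, so this finite trajectory has positive probability. By a union bound, $\E[H_T^+]>0$ for some deterministic $T\in(T_1,T_2]$. Iterating \eq{Hrec} gives $\E[H_t^+]\ge ct^{-\gamma}$ for all $t\ge T$.

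\paragraph{Step 3: from expectation to probability.}
On $\{H_t>0\}$, \eq{smallpi} and \eq{sandwich} give $i_t^*\ne i_*$. Also $Y_t>16$ on this event, so $V_t=v(X_t)$. With $s=m_0/m<1$, Lemma~\ref{lem:h} gives $h\le Cv^s$. By H\"older's inequality and \eq{Vbound},
\[
ct^{-\gamma}\le\E\bigl[h(X_t)\1_{\{H_t>0\}}\bigr]\le C\,(\E[V_t])^s\,\Err_t^{1-s}\le Ct^{-\gamma s}\Err_t^{1-s}.
\]
Rearranging proves the theorem.\qed

\section{Proof of Lemma \ref{lem:drift}}\label{app:drift}

Put $\epsilon=\sqrt{t_0/t}$. We take $N=\lceil C_\alpha t_0\rceil$ with a large constant, so that $\epsilon$ is as small as needed in terms of $\alpha$, and Lemma~\ref{lem:xi} and Corollary~\ref{cor:b} apply. Abbreviate $\pi=\pi_t$ and $\hat\ell=\hat\ell_{t,i_*}$. The quantities $S_t$ and $S_t'$ are defined in Appendix~\ref{app:facts}. By \eq{defV},
\begin{equation}\label{piY}
(d\pi)^{-1/2}\le Y_t+4.
\end{equation}

\paragraph{Proof of item (1)}
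By \eq{piY}, $X_t/\Delta=\epsilon\,(ad\pi)^{-1/2}\le\epsilon(Y_t+4)/\sqrt a$. If $Y_t>16$ and $\epsilon$ is small, then $4X_t/\Delta\le Y_t/16$. Hence $v(X_t)\le(Y_t/8)^2<(Y_t/8)^8$.

\paragraph{Proof of item (2)}
Here $\pi^{3/2}\le1/(8\sqrt d)\le S_t'$, so $S_t'/S_t\ge1/2$. Corollary~\ref{cor:b}(3) gives $b_t\ge\mu_*+\Delta/4$. Put $A=Z_t+\Delta t/4$, $e=\Delta/4-\xi_t$ and $c_t=(4/(\Delta t))^m$. Then
\[
v(X_t+z/t)=c_t(A+z)^m,\qquad v(X_{t+1})=\Bigl(\frac t{t+1}\Bigr)^mc_t(A+\hat\ell+e)^m .
\]
We have $\E_{t-1}[e]\le-\mu_*$ and $|e|\le2d^{1/3}\le A/2$. The second derivative of $z^m$ is nonincreasing, so Taylor's formula gives
\[
(A+\hat\ell+e)^m\le(A+\hat\ell)^m+mA^{m-1}e+2A^{m-2}\bigl(\hat\ell|e|+e^2\bigr).
\]
Multiply by $c_t$ and take conditional expectations. The variable $\hat\ell/t$ equals $a\ell_{t,i_*}X_t^2$ when $I_t=i_*$, which has probability $1/(atX_t^2)$, and it equals $0$ otherwise. So the first term contributes $v(X_t)+\cK v'(X_t)/t$. The second contributes at most $-\mu_*v'(X_t)/t$. Since $A\ge\Delta t/4$, the third contributes at most $192\,t_0v(X_t)/t^2$. Item (2) now follows from $J=\cK v'-\mu_*v'\ge0$ and $(t/(t+1))^m\le\min\{1,\,1-m/t+3/t^2\}$.

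\paragraph{Proof of item (3)}
First suppose that $v(X_t)<(Y_t^+/8)^8$. Then $Y_t>8$, which forces $\pi<1/(4d)$. Since $V_t=v(X_t)$ and $V_{t+1}\le v(X_{t+1})$, the claim follows from item (2).

Otherwise $V_t=(y/8)^8$ with $y=Y_t^+$, and $y\le16$ by item (1). It suffices to prove
\begin{equation}\label{layer}
\E_{t-1}\bigl[(Y_{t+1}^+)^8\bigr]\le(1-2/t)\,y^8+C_\alpha\epsilon^6/t.
\end{equation}
We have $Y_t=F(Z_t/\sigma_t)$, where $F(r)=6-10r^{-2}+r/\sqrt d$ is increasing and concave on $(0,\infty)$. Since $Z_{t+1}/\sigma_{t+1}\le Z_{t+1}/\sigma_t$, it follows that
\[
Y_{t+1}\le Y_t+\zeta,\qquad\text{where }\zeta=\frac{B(\hat\ell-\xi_t)}{\sigma_t}\text{ and }B=20\pi^{3/2}+d^{-1/2}.
\]
By \eq{piY}, $1/\pi\le400d$. By Lemma~\ref{lem:xi}, $|\xi_t|\le\min\{d^{1/3},1/\pi\}$. Hence $B|\xi_t|$, $B^2/\pi$ and $B/(\pi\sqrt d)$ are bounded by absolute constants. As $\hat\ell\le1/\pi$ and $\E_{t-1}[\hat\ell^2]\le1/\pi$, we get
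\[
|\zeta|\le C_\alpha\sqrt{d/t}\le C_\alpha\epsilon,\qquad \E_{t-1}[\zeta^2]\le C_\alpha/t .
\]
If $y>0$, then $\pi\le3/4$, so Corollary~\ref{cor:b}(3) applies. In particular $20S_t'\ge d^{-1/2}$, and hence $BS_t'\ge d^{-1/2}(\pi^{3/2}+S_t')=d^{-1/2}S_t$. Thus, if $y>0$,
\[
\E_{t-1}[\zeta]=\frac{B(\mu_*-b_t)}{\sigma_t}\le-\frac{\Delta}{2\sqrt d\,\sigma_t}=-\frac{\sqrt a}{2\epsilon t}.
\]
Taylor's formula gives $((Y_t+\zeta)^+)^8\le y^8+8y^7\zeta+28(y+|\zeta|)^6\zeta^2$, and the linear term vanishes if $y=0$. For $\epsilon\le\sqrt a/16$ we also have $2y^8\le2\sqrt a\,y^7/\epsilon$. Therefore
\[
t\Bigl(\E_{t-1}\bigl[(Y_{t+1}^+)^8\bigr]-y^8\Bigr)+2y^8
\le\epsilon^6\Bigl(-2\sqrt a\,(y/\epsilon)^7+C_\alpha(1+y/\epsilon)^6\Bigr)\le C_\alpha\epsilon^6 .
\]
This is \eq{layer}.\qed

\section{Proofs of Theorem \ref{thm:gamma} and Lemma \ref{lem:h}}\label{app:eig}

Throughout this appendix, $0<\mu_*<b$. The eigenvalue equation reads
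\begin{equation}\label{eigK}
(b+x)h'=\gamma h+\cK h'.
\end{equation}

\subsection{Existence}

The first lemma is the reason why $\gamma<2$. Its proof is the usual oscillation argument for differential inequalities with an advanced argument.

\begin{Lem}\label{lem:nosuper}
There is $q_1\in(1,2)$ such that no positive nondecreasing $u\in C^1([0,\infty))$ satisfies $\cA u\le-q_1u$.
\end{Lem}

\begin{proof}
Suppose that such a function satisfies $\cA u\le-qu$ with $q\in[1,2]$, and put $k(x)=u(x)/(b+x)^q$. Then $k'\ge(b+x)^{-q-1}\cK u'\ge0$. Let $\nu=a\mu_*/2$, and choose $x_0\ge b$ such that $b+\nu x^2\ge2(b+x)$ for $x\ge x_0$. For such $x$, the monotonicity of $k$ gives $u(x)\le u(\nu x^2)/2$. Consequently,
\[
\cK u'(x)\ge\P(\ell\ge\mu_*/2)\,\frac{u(\nu x^2)}{2ax^2},\qquad\text{and so}\qquad k'(x)\ge c_0x^{q-3}k(\nu x^2),
\]
where $c_0>0$ does not depend on $q$ or $u$. Integrating over $[x,\nu x^2]$ gives
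\[
k(\nu x^2)\ge c_0\,k(\nu x^2)\int_x^{\nu x^2}z^{q-3}\dd z .
\]
Fix $x\ge x_0$ with $c_0\log(\nu x)>1$. The integral tends to $\log(\nu x)$ as $q\uparrow2$. So the last inequality is impossible for some $q=q_1\in(1,2)$ that does not depend on $u$.
\end{proof}

Fix $m\in(q_1,2)$ and let $W(x)=(b+x)^m$. Let $E$ be the Banach space of continuous functions on $[0,\infty)$ with $\|f\|=\sup|f|/W<\infty$. We first invert $-\cA$ on $E$.

Put $\cT g=\cK g/(b+x)$ and fix $\rho\in(\mu_*/b,1)$. Let $\omega(x)=A+x^{m-1}$. Since $2m-2<m$, a large constant $A$ satisfies
\[
\cK\omega(x)\le\mu_*A+(x+ax^2)^{m-1}\le\rho(bA+x^m)\le\rho(b+x)\omega(x)\qquad\text{for all }x\ge0.
\]
Thus $\cT$ has norm at most $\rho$ on the space of continuous $g$ with $\sup|g|/\omega<\infty$. For $f\in E$ we may therefore define
\[
\cG f(x)=\int_0^x\sum_{n\ge0}\cT^n\Bigl[\frac{f}{b+\cdot}\Bigr](z)\dd z .
\]
This is a bounded positive operator on $E$. The function $\cG f$ is $C^1$, vanishes at $0$, has derivative $O(\omega)$, and satisfies $\cA\cG f=-f$. It is nondecreasing if $f\ge0$.

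Write $\cG=\cG_0+\cG_1$, where $\cG_0$ is the term $n=0$. Then $\|\cG_0\|\le1/m$. Moreover,
\[
|(\cG_1f)'(x)|\le C\|f\|\,\cT\omega(x)\le C\|f\|(1+x)^{2m-3}.
\]
So the image of the unit ball under $\cG_1$ is locally equicontinuous, and uniformly $O(x^{2m-2})=o(W(x))$ at infinity. By the Arzel\`a--Ascoli theorem, $\cG_1$ is compact.

Let $\gamma\in(0,\infty]$ be the reciprocal of the spectral radius of $\cG$. If $\gamma>q_1$, then $u=\sum_{n\ge0}q_1^n\cG^n1$ converges and satisfies $u=1+q_1\cG u$, which contradicts Lemma~\ref{lem:nosuper}. Hence $\gamma\le q_1<m$.

For $0<q<\gamma$, let $u_q=\sum_{n\ge0}q^n\cG^nW\ge W$. Then $q\cG u_q=u_q-W\le(1-1/\|u_q\|)u_q$. By positivity, $\|\cG^n\|=\|\cG^nW\|\le\|\cG^nu_q\|$, so $q/\gamma\le1-1/\|u_q\|$. Thus $\|u_q\|\to\infty$ as $q\uparrow\gamma$. The functions $h_q=u_q/\|u_q\|$ satisfy
\[
h_q=(I-q\cG_0)^{-1}\bigl(W/\|u_q\|+q\cG_1h_q\bigr).
\]
Since $\cG_1$ is compact and $\gamma\|\cG_0\|<1$, they converge in $E$ along some sequence $q\uparrow\gamma$. The limit $h$ satisfies $h\ge0$, $\|h\|=1$ and $h=\gamma\cG h$. So $(\gamma,h)$ satisfies Definition~\ref{def:eig} with $\beta=m-1$.

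\subsection{Proof of Lemma \ref{lem:h}}

Let $x_0$ be the largest zero of $h$. If $x_0>0$, then $h(x_0)=h'(x_0)=0$, and \eq{eigK} gives $\E[h(x_0+a\ell x_0^2)]=0$. This is impossible because $\P(\ell>0)>0$. Hence $h>0$ on $(0,\infty)$.

Let $\bar g(x)=\max_{[0,x]}h'$. By \eq{eigK} and $h(x)\le x\bar g(x)$, we have $(b-2x)\bar g(x)\le\mu_*\bar g(x+ax^2)$. Given $n$, choose $x_1>0$ such that $\mu_*(1+ax)^n\le b-2x$ on $[0,x_1]$. Then
\[
\frac{\bar g(x)}{x^n}\le\frac{\bar g(x+ax^2)}{(x+ax^2)^n},\qquad 0<x\le x_1 .
\]
Iterating the map $x\mapsto x+ax^2$ leads in finitely many steps into $(x_1,x_1+ax_1^2]$, where this ratio is bounded. So $h'$, and hence $h$, is $O(x^n)$ at $0$.

On $(0,\infty)$, $\cK h'$ equals the jump term in \eq{gen}, which is continuously differentiable. Thus $h$ is $C^2$ there, and
\[
(b+x)h''(x)=(\gamma-1)h'(x)-\frac{2\cK h'(x)}{x}+\frac{\E\bigl[(1+2a\ell x)h'(x+a\ell x^2)\bigr]-h'(x)}{ax^2}.
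\]
The right-hand side tends to $0$ as $x\to0$, so $h\in C^2([0,\infty))$. Choose $m_0\in(\max\{1,\gamma,1+\beta\},2)$. At infinity the right-hand side is $O(x^{m_0-1}+x^{2m_0-3})=O(x^{m_0-1})$. This gives the stated growth bounds.\qed

\subsection{The Value of the Exponent}

\paragraph{The bound $\gamma>1$.}
Suppose that $\gamma\le1$. By \eq{eigK}, $(h/(b+x))'\le\cK h'/(b+x)^2$. Integrating and using \eq{eigK} again, we get
\begin{equation}\label{boot}
h'(x)\le\int_0^x\frac{\cK h'(z)}{(b+z)^2}\dd z+\frac{\cK h'(x)}{b+x}.
\end{equation}
If $h'=O(x^\beta)$ at infinity with $0\le\beta<1$, then $\cK h'=O(x^{2\beta})$. So \eq{boot} gives $h'=O(x^{2\beta-1})$ if $\beta>1/2$, and $h'=O(1)$ if $\beta<1/2$. The value $\beta=1/2$ can be replaced by $3/5$. The map $\beta\mapsto2\beta-1$ doubles $1-\beta$, so finitely many steps show that $M=\sup h'$ is finite. Now \eq{boot} and $\cK h'\le\mu_*M$ give $M\le\mu_*M/b$. This contradicts $M>0$.

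\paragraph{A moment identity.}
Put $\kappa=2-\gamma>0$. For $r\ge2$, the integral $M(r)=\int_0^\infty h'(x)x^{-r}\dd x$ is finite and positive by Lemma~\ref{lem:h}. For $s\ge0$, let $w=w(s)\ge1$ solve $w^2-w=s$. Then $\sqrt s\le w\le1+\sqrt s$. Also, $x\le z\le x+a\ell x^2$ if and only if $z/w(a\ell z)\le x\le z$. By Tonelli's theorem,
\[
\int_0^\infty\frac{\cK h'(x)}{x^{r+1}}\dd x
=\E\int_0^\infty h'(z)\int_{z/w(a\ell z)}^z\frac{\dd x}{ax^{r+3}}\dd z
=\int_0^\infty\frac{h'(z)}{az^{r+2}}\,\E[P_r(a\ell z)]\dd z,
\]
where $P_r(s)=(w^{r+2}-1)/(r+2)$. We have $P_r(0)=0$, $P_r'(0)=1$ and
\[
0\le P_r''(s)=\frac{w^r\,(r(2w-1)-1)}{(2w-1)^3}\le rw^{r-2}.
\]
Write $r=2+\rho$ and $P_r(s)=s+s^2Q_\rho(s)$. Taylor's formula and direct factorization give
\begin{equation}\label{Q}
\begin{gathered}
Q_\rho(s)\le\tfrac32\bigl(1+s^{\rho/2}\bigr)\quad\text{for }0<\rho\le1,\\
Q_0(s)=\frac14+\frac{2w-1}{4w^2},\qquad
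Q_1(s)=\frac{w+2+3w^{-1}-w^{-2}}{5}\le1+\frac{\sqrt s}{5}.
\end{gathered}
\end{equation}
Let $\Upsilon$ be a random variable, independent of $\ell$, such that $\Upsilon/a$ has density $h'(z)z^{-2}/M(2)$. Put $n(\rho)=\E[\Upsilon^{-\rho}]$, so that $M(2+\rho)=a^\rho M(2)n(\rho)$. Multiply \eq{eigK} by $x^{-r-1}$ and integrate, using $\int_0^\infty h(x)x^{-r-1}\dd x=M(r)/r$. After division by $a^\rho M(2)$, we obtain
\begin{equation}\label{moment}
a\Delta\,n(\rho+1)+\frac{\rho+\kappa}{2+\rho}\,n(\rho)=a\,\E\bigl[\ell^2\,\Upsilon^{-\rho}Q_\rho(\ell\Upsilon)\bigr],\qquad\rho\ge0 .
\end{equation}

\paragraph{Proof of item (1)}
For $\rho=0$ and $w=w(\ell\Upsilon)$, \eq{moment} becomes
\begin{equation}\label{kappa}
\kappa-\frac\theta2=a\,\E\Bigl[\ell^2\,\frac{2w-1}{2w^2}\Bigr]-2a\Delta\,n(1).
\end{equation}
Since $2w-1\le w^2$ and $n(1)>0$, we get $\kappa<\theta$. Together with $1<\gamma<2$, this proves item (1).

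\paragraph{Proof of item (2)}
Since $(2w-1)/(2w^2)\le1/w$ and $w\ge\sqrt{\ell\Upsilon}$, \eq{kappa} also gives
\begin{equation}\label{kappa2}
-2a\,n(1)\le\kappa-\theta/2\le a\mu_*\,n(1/2).
\end{equation}
Let $\tau=9\cdot2^k\theta$. If $\tau>1$, the claim follows from $|\kappa-\theta/2|<\theta/2\le a/2$. So assume $\tau\le1$. For $0<\rho\le1$, \eq{Q} and \eq{moment} give
\[
\rho\,n(\rho)\le\tfrac92\,\theta\,\bigl(n(\rho)+n(\rho/2)\bigr).
\]
If $2^{-k}\le\rho\le1$, then $9\theta\le\tau\rho\le\rho$, and hence $n(\rho)\le\tau\,n(\rho/2)$. By Jensen's inequality, $n(\rho/2)^2\le n(\rho)$. Taking $\rho=2^{-k}$ in these two inequalities gives $n(2^{-k-1})\le\tau\le1$. Therefore
\[
n(1)\le n(1/2)\le\tau^k\,n(2^{-k-1})\le\tau^k .
\]
By \eq{kappa2}, $|\kappa-\theta/2|\le2a\tau^k$, which is item (2).

\paragraph{Proof of item (3)}
Here $\theta\le1/4$, and we may assume $\kappa\ge\theta/2$. Then $(1+\kappa)/3-\theta\ge1/8$. Taking $\rho=1$ in \eq{moment} and using the bound on $Q_1$ gives $n(1)/8\le\theta\,n(1/2)/5$. Since $n(1/2)^2\le n(1)$, it follows that $n(1/2)\le8\theta/5$. By \eq{kappa2}, $\kappa\le\theta/2+2\alpha^2\mu_*\theta/5$, which is item (3).\qed

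\section{Important Facts}\label{app:facts}

Let $S_t=\sum_ip_{t,i}^{3/2}$ and $S_t'=S_t-\pi_t^{3/2}$. By convexity, $S_t\ge d^{-1/2}$ and $S_t'\ge(1-\pi_t)^{3/2}d^{-1/2}$. Also $p_{t,i}\le S_t^{2/3}$ for every $i$, and hence $\sum_ip_{t,i}^2\le S_t^{4/3}$.

\begin{Lem}\label{lem:xi}
For every $t\ge1$, $\xi_t\ge-\sqrt{d/(at)}$. If $t\ge\max\{4a,1/a\}\,d$, then
\[
\xi_t=\frac{\ell_{t,I_t}\sqrt{p_{t,I_t}}-\varepsilon_t}{S_t}\quad\text{with}\quad0\le\varepsilon_t\le\frac{C_\alpha}{\sqrt t},
\qquad\text{and}\qquad|\xi_t|\le S_t^{-2/3}\le\min\{d^{1/3},1/\pi_t\}.
\]
\end{Lem}

\begin{proof}
For $z>-1$, we have $(1+z)^{-2}=1-2z+R(z)$ with $R(z)=z^2(3+2z)/(1+z)^2\ge0$. If $z\ge-1/2$, then $R(z)\le8z^2$. By \eq{pti} and $\sum_ip_{t,i}=1$,
\[
1+\frac1t=\sum_ip_{t+1,i}\Bigl(1+\frac{\xi_t-\hat\ell_{t,i}}{Z_{t+1,i}}\Bigr)^{-2}\ge1-\frac{2\xi_tS_{t+1}}{\sigma_{t+1}} .
\]
Thus $\xi_t\ge-\sqrt d\,\sigma_{t+1}/(2t)\ge-\sqrt{d/(at)}$.

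Next put $z_i=(\hat\ell_{t,i}-\xi_t)\sqrt{p_{t,i}}/\sigma_t$, so that $Z_{t+1,i}=Z_{t,i}(1+z_i)$. From $\sum_ip_{t+1,i}=1$ we get $\sum_ip_{t,i}(1+z_i)^{-2}=t/(t+1)$. Therefore
\[
\varepsilon_t:=\ell_{t,I_t}\sqrt{p_{t,I_t}}-\xi_tS_t=\sigma_t\sum_ip_{t,i}z_i=\frac{\sigma_t}{2}\Bigl(\frac1{t+1}+\sum_ip_{t,i}R(z_i)\Bigr)\ge0 .
\]
In particular $\xi_t\le S_t^{-2/3}$. For $t\ge d/a$ we also have $\xi_t\ge-1$, so $|\xi_t|\le S_t^{-2/3}$. For $t\ge4ad$ it follows that $z_i\ge-S_t^{-1/3}/\sigma_t\ge-1/2$. Hence
\[
\sum_ip_{t,i}R(z_i)\le\frac{16}{\sigma_t^2}\Bigl(1+\xi_t^2\sum_ip_{t,i}^2\Bigr)\le\frac{32}{\sigma_t^2},
\]
and $\varepsilon_t\le\sigma_t/(2t)+16/\sigma_t\le C_\alpha/\sqrt t$.
\end{proof}

Since $Z_{t+1,i}\le Z_{t,i}+aZ_{t,i}^2/t+\sqrt{d/(at)}$, the variables $Z_{t,i}$ and $\hat L_{t,i}$ have deterministic bounds for each fixed $t$. So all expectations taken along the algorithm are finite.

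\begin{Cor}\label{cor:b}
For $t\ge\max\{4a,1/a\}\,d$, the following hold.
\begin{enumerate}[(1)]
\item $b_t\ge\mu_*-C_\alpha\sqrt{d/t}$.
\item $b_t\ge b-\sqrt d\,\bigl(\pi_t^{3/2}+C_\alpha t^{-1/2}\bigr)$.
\item If $t\ge C_\alpha t_0$ for a large enough $C_\alpha$, and $\pi_t\le3/4$, then $S_t'\ge1/(8\sqrt d)$ and $b_t\ge\mu_*+\Delta S_t'/(2S_t)$.
\end{enumerate}
\end{Cor}

\begin{proof}
We have $\E_{t-1}[\ell_{t,I_t}\sqrt{p_{t,I_t}}]=\sum_i\mu_ip_{t,i}^{3/2}\ge\mu_*S_t+\Delta S_t'$. So Lemma~\ref{lem:xi} gives
\[
b_t\ge\mu_*+\frac{\Delta S_t'-C_\alpha t^{-1/2}}{S_t}=b-\frac{\Delta\pi_t^{3/2}+C_\alpha t^{-1/2}}{S_t}.
\]
All three items follow from the lower bounds on $S_t$ and $S_t'$.
\end{proof}

The next estimate is a version of the second-moment bound of \cite{ZHZlast}, as used in \cite{ZHZ} for $\alpha<1$.

\begin{Lem}\label{lem:second}
If $0<\alpha<2$, then $\E[Z_t^2]\le C_\alpha dt$ for all $t\ge1$.
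\end{Lem}

\begin{proof}
Note that $\E_{t-1}[\hat\ell_{t,i_*}^2]=\theta Z_t^2/t\le aZ_t^2/t$. For $t\ge\max\{4a,1/a\}\,d$, expand $(Z_t+\hat\ell_{t,i_*}-\xi_t)^2$ and use Lemma~\ref{lem:xi} and Corollary~\ref{cor:b}(1). For smaller $t$, use $0<Z_{t+1}\le Z_t+\hat\ell_{t,i_*}+\sqrt{d/(at)}$ and $1\le C_\alpha\sqrt{d/t}$. In both cases, since $a<1$,
\[
\E_{t-1}[Z_{t+1}^2]\le\Bigl(1+\frac at\Bigr)Z_t^2+C_\alpha\sqrt{\frac dt}\,Z_t+C_\alpha d\le\Bigl(1+\frac{1+a}{2t}\Bigr)Z_t^2+C_\alpha d .
\]
As $(1+a)/2<1$ and $Z_1^2=d/a$, the claim follows by induction.
\end{proof}

\begin{Lem}\label{lem:gen}
Let $m\in[1,2]$, and let $f\in C^2([0,\infty))$ satisfy $|f^{(k)}(x)|\le C(1+x)^{m-k}$ for $k=1,2$. For large $t$, the following hold.
\begin{enumerate}[(1)]
\item $\displaystyle\Bigl|\E_{t-1}[f(X_{t+1})]-f(X_t)-\frac{\cA f(X_t)-(b_t-b)f'(X_t)}{t}\Bigr|\le\frac{C(1+X_t)^m}{t^2}$.
\item For $j\ne i_*$, $\displaystyle\ \E_{t-1}\bigl[|f(X_{t+1})-f(X_t)|\,(1+\hat\ell_{t,j})\bigr]\le\frac{C(1+X_t)^m}{t}$.
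\end{enumerate}
\end{Lem}

\begin{proof}
Write $x=X_t$, $U=x+\hat\ell_{t,i_*}/t$ and $D=(1+U)^m-(1+x)^m\ge0$. Since $1+U\le1+x+ax^2$,
\begin{equation}\label{ED}
\E_{t-1}[D]\le\frac mt\,\E_{t-1}\bigl[(1+U)^{m-1}\hat\ell_{t,i_*}\bigr]\le\frac{C(1+x)^{2m-2}}{t}\le\frac{C(1+x)^m}{t}.
\end{equation}
We have $X_{t+1}=U-(U+\xi_t)/(t+1)$, and $|\xi_t|\le d^{1/3}$. Taylor's formula at $U$ gives
\[
f(X_{t+1})=f(U)-\frac{f'(U)(U+\xi_t)}{t}+O\Bigl(\frac{(1+U)^m}{t^2}\Bigr).
\]
The functions $f$ and $z\mapsto f'(z)(z+\xi_t)$ both have derivative $O((1+z)^{m-1})$. So each changes by $O(D)$ between $x$ and $U$. Hence
\begin{equation}\label{taylor}
f(X_{t+1})=f(U)-\frac{f'(x)(x+\xi_t)}{t}+O\Bigl(\frac Dt+\frac{(1+x)^m}{t^2}\Bigr).
\end{equation}
Since $\pi_t=1/(atx^2)$, we have $\E_{t-1}[f(U)]=f(x)+\cK f'(x)/t$ exactly. Taking expectations in \eq{taylor} and using \eq{ED} proves item (1).

\eq{taylor} also gives $|f(X_{t+1})-f(x)|\le CD+C(1+x)^m/t$. Only one arm is played in each round, so $D\hat\ell_{t,j}=0$. Item (2) now follows from \eq{ED} and $\E_{t-1}[\hat\ell_{t,j}]\le1$.
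\end{proof}

\section{An Auxiliary Lemma}\label{app:aux}

\begin{Lem}\label{lem:rec}
Let $q>0$, and let $u_t,e_t,f_t\ge0$ satisfy $u_{t+1}\le(1-q/t+e_t)u_t+f_t$ for $t\ge N\ge1$. Then, for $t\ge N$,
\[
t^qu_t\le\exp\Bigl(\sum_{s\ge N}e_s\Bigr)\Bigl(N^qu_N+\sum_{s=N}^{t-1}(s+1)^qf_s\Bigr).
\]
\end{Lem}

\begin{proof}
The inequality $1+z\le\exp(z)$ gives $(1+1/t)^q(1-q/t+e_t)\le\exp(e_t)$. Hence $(t+1)^qu_{t+1}\le\exp(e_t)\,t^qu_t+(t+1)^qf_t$, and the claim follows by induction.
\end{proof}

\end{document}
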